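# Three Extra Wavelengths Suffice to Match the Optimal Throughput on an Undirected Tree Topology

Claude

*Autonomous unpublished manuscript*

***Abstract*— A wavelength-division multiplexed (WDM) network with $W$ wavelengths and no wavelength conversion must choose which lightpath requests to accept so as to carry the most traffic. Xue *et al.* [19] gave a fast exact algorithm for a tree with one wavelength. For $W\ge 2$ the problem is NP-hard, and filling the wavelengths one at a time guarantees a fraction $1-1/e$ of the optimum. We consider undirected trees in which all links offer the same wavelengths and each request occupies one wavelength. We present a polynomial time algorithm that uses $W+3$ wavelengths and carries at least as much traffic as an optimal solution with $W$ wavelengths. It combines a new rounding procedure with the constructive Goldberg–Seymour theorem of Chen *et al.* [3]. With only $W$ wavelengths it carries a fraction $W/(W+3)$ of the optimum. For $W\ge2$, this loss is optimal up to a constant factor unless P = NP.**

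***Index Terms*— WDM networks, wavelength assignment, edge coloring, iterated relaxation, approximation algorithms.**

## I. Introduction

A wavelength-routed optical network carries traffic on lightpaths. Without wavelength conversion, a lightpath keeps one wavelength along its whole route, and lightpaths that share a link need different wavelengths. When the wavelengths cannot accommodate every request, routing and wavelength assignment (RWA) involves two coupled decisions: which requests to accept, and which wavelength to give each of them. On a tree the routes are forced, so these two decisions make up the whole problem.

Datta *et al.* [5] solved the problem exactly for a tree with a single wavelength. Xue, Zhang, Tang and Thulasiraman [19], who call it the **OLET** problem, reduced the running time to $O(n^2+n\mathcal D^2)$ for a tree with $n$ nodes and maximum degree $\mathcal D$. In both papers the purpose of the algorithm is to serve in a heuristic for many wavelengths, which fills one wavelength after another. On a tree with $W$ wavelengths, this scheme obtains a fraction $1-(1-1/W)^W>1-1/e$ of the optimum (see Wan and Liu [18], and Erlebach and Jansen [7] for the directed model). We know of no better published guarantee for general undirected trees and arbitrary traffic values.

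In this paper, we study the $W$-wavelength problem on undirected trees, with arbitrary nonnegative traffic values and the same wavelengths on every link. We prove the following.

1. In polynomial time one can establish lightpaths on $W+3$ wavelengths that carry at least the optimal traffic for $W$ wavelengths (Theorem 3.3).
2. With $W$ wavelengths one can carry a fraction $\max\{2/3,\,W/(W+3)\}$ of the optimum in polynomial time (Corollary 4.1). Trees of bounded degree admit a polynomial time approximation scheme (Corollary 4.2).
3. For an absolute constant $\kappa>0$ and every $W\ge2$, achieving a fraction $1-\kappa/W$ is NP-hard (Theorem 4.1). The best achievable ratio is therefore $1-\Theta(1/W)$ unless P = NP.

Two earlier results are closest to ours. The first concerns stars, where the problem contains that of finding a largest $W$-edge-colorable subgraph of a multigraph. For unit traffic values, the method of Feige, Ofek and Wieder [9] matches the optimum using $\lceil W+\sqrt{W+1}+2\rceil$ colors; see [8] for this bound and for improvements when $W$ is small. We replace the excess of order $\sqrt W$ by a constant, for all trees and all traffic values.

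The second is due to Könemann, Parekh and Pritchard [14]. It concerns integral multicommodity flow on trees (see also [2], [10], [12]), which corresponds to full wavelength conversion. By iterated relaxation they match the optimum while exceeding each link capacity by at most two. Such a bound on link loads does not suffice here, because paths of load $W$ may need $3W/2$ wavelengths. Our counting argument refines theirs, and they also proved the analogue of item 3 for the flow problem.

We use several other known ideas. The reduction of wavelength assignment on a tree to edge coloring appears in [15], [17]. Our odd set inequalities are those of Edmonds [6], and cutting along a tight odd set is a standard device in matching theory [16]. The final coloring step uses the Goldberg–Seymour theorem [4], with the polynomial time algorithm of the preprint [3]. Our contribution is a rounding procedure that controls all odd sets at all nodes of the tree without losing any traffic.

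Section II defines the problem and a splitting operation on trees. Section III presents the algorithm and its analysis. Section IV treats the case of exactly $W$ wavelengths, and Section V concludes.

## II. Definitions and Notations

Throughout, $T$ is an undirected tree, which initially has $n\ge2$ nodes. We identify wavelengths with colors.

**Definition 2.1 ($W$-OLET):** The input consists of $T$, an integer $W\ge1$, and a set $R$ of $m$ **requests**. Each request $r$ is a path of $T$ with at least one link and has a rational **gain** $g(r)\ge0$. Different requests may follow the same path. A set of requests is **$k$-colorable** if it can be partitioned into $k$ sets of link-disjoint paths. The goal is a $W$-colorable set of maximum total gain. This maximum is denoted by $\mathcal G_W$.

The **OLET** problem is the case $W=1$ with one request per node pair. We assume $W\le m$, since otherwise every request can have its own color.

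Two examples, both with $W$ even, show why selection and coloring must be treated together.

- Take a star with links $a,b,c,d,e$ and $W/2$ copies of each of the two-link paths $ab,bc,cd,de$. Give $ab$ and $de$ gain $1+\epsilon$, and the others gain 1. All requests fit, using the color classes $\{ab,cd\}$ and $\{bc,de\}$. Filling one wavelength at a time chooses $\{ab,de\}$ for the first $W/2$ wavelengths and single paths afterwards. It obtains about $3/4$ of the optimum however large $W$ is.
- Take a star with links $a,b,c$ and $W/2$ copies of each of $ab,bc,ca$. Every link carries $W$ requests, yet $3W/2$ colors are needed.

**Definition 2.2:** Let $E_v$ be the set of links at node $v$, and let $R_e$ be the set of requests that use link $e$. For $S\subseteq E_v$, let $\delta(S)$ be the set of requests using exactly one link of $S$, and let $\gamma(S)$ be the set of requests using two links of $S$. We call $S$ an **odd set at $v$** if $|S|$ is odd and at least 3.

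For a vector $x$ indexed by requests, write $x(Q)=\sum_{r\in Q}x_r$. A request uses at most two links at any node, so

$$\sum_{e\in S}x(R_e)=2x(\gamma(S))+x(\delta(S)).\tag{1}$$

**Definition 2.3:** To **split** $v$ along an odd set $S$ at $v$, create a node $v'$, reattach the links of $S$ to $v'$ in place of $v$, and add the link $(v,v')$. Old links keep their identities. Every request keeps its end nodes and becomes the path between them in the new tree.

A node created by a split is a **transit node**. An odd set is **trivial** if it equals $E_v\setminus\{e\}$ for a transit node $v$ and a link $e\in E_v$. We split only along nontrivial odd sets.

No request ends at a transit node $v$. Hence $\delta(S)=\delta(E_v\setminus S)$ for all $S\subseteq E_v$, and in particular $\delta(E_v\setminus\{e\})=R_e$.

**Lemma 2.1:** Splitting has the following properties.

1) A split along $S$ leaves $R_e$ unchanged for every old link $e$. The new link $e'$ has $R_{e'}=\delta(S)$.
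2) Every transit node has even degree at least 4. A sequence of splits has length at most $(n-2)/2$.
3) Let $S'$ be a nontrivial odd set at $v$ or $v'$ after a split of $v$. Then $\delta(S')=\delta(S'')$ for some nontrivial odd set $S''$ at $v$ before the split.

PROOF. Contracting $e'$ restores the old tree and the old paths. A request needs $e'$ exactly when it uses one link of $S$ and either ends at $v$ or continues on a link outside $S$. This proves 1).

Let $d$ be the degree of $v$ before the split. Node $v'$ has degree $|S|+1$, which is even and at least 4. If $v$ is a transit node, then $d$ is even by induction and $|S|\le d-3$. Its new degree $d-|S|+1$ is thus also even and at least 4. In any tree, $\sum_u(|E_u|-2)=-2$. Each of the $n$ original nodes contributes at least $-1$ to this sum, and each transit node contributes at least 2. This proves 2).

For 3), suppose first that $S'$ lies at a transit node $u\in\{v,v'\}$. Then $S'$ and $E_u\setminus S'$ are both nontrivial odd sets, and they have the same $\delta$. Let $S''$ be the one that avoids $e'$. It was an odd set at $v$ before the split. If $v$ is a transit node, then $|S''|\le |E_u|-3\le d-3$, so $S''$ was nontrivial.

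Otherwise $S'$ lies at $v$, and $v$ is an original node. Take $S''=S'$ if $e'\notin S'$, and $S''=(S'\setminus\{e'\})\cup S$ if $e'\in S'$. By 1), the numbers of links that a request uses in $S'$ and in $S''$ have the same parity. Hence $\delta(S')=\delta(S'')$. □

By 1), a valid coloring of requests in the split tree is also valid in the original tree.

## III. A $(W+3)$-Wavelength Algorithm for $W$-OLET

The algorithm has two phases. Algorithm 1 (**SELECT**) chooses the requests, splitting nodes of the tree as it goes. Algorithm 2 (**ASSIGN**) colors the chosen requests in one top-down pass.

Algorithm 1 rounds a linear program with one equation per link and one inequality per odd set. The inequalities are exponentially many and overlap arbitrarily. Whenever one of them becomes tight, we split its node, which turns the inequality into the equation of a new link. When none is tight, the current solution is determined by link equations alone. We then find a link with at most three undecided requests and drop its equation.

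We now describe the steps. First, for each link we add $W$ **filler** requests of gain 0, each consisting of that link alone. From then on fillers are treated like all other requests.

The algorithm maintains a forest $F$ contained in $T$, a set of **guarded** nodes, and a set of **frozen** requests. Each frozen request has a fixed value, 0 or 1. The current linear program, denoted LP, is

$$
\begin{aligned}
\text{maximize }\ &\textstyle\sum_r g(r)x_r\\
\text{subject to }\ &x(R_e)=W &&\text{for every link } e \text{ of } F,\\
&x(\delta(S))\ge W &&\text{for every nontrivial odd set } S \text{ at a guarded node},\\
&0\le x_r\le 1 &&\text{for every request } r,
\end{aligned}
$$

with every frozen request held at its value.

Given a solution $x$, a request is **fractional** if $0<x_r<1$. On each link of $F$, the values of the fractional requests have an integer sum. A link of $F$ is

- **light** if it carries two or three fractional requests, with sum 1;
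- **heavy** if it carries exactly three fractional requests, with sum 2.

Every other link of $F$ carries either no fractional request or at least four. A *leaf* of $F$ is a node of degree one in $F$. It is called light or heavy if its link is.

Dropping the equation of a heavy link may lower its load by two, which leaves room for other requests to crowd into a neighboring odd set. We therefore do this only in the following situations.

**Definition 3.1:** A node $v$ of $F$ is **reducible** if it is adjacent in $F$ to a heavy leaf and one of the following holds.

(a) All but at most two of the fractional requests containing $v$ use a heavy link at $v$.

(b) Exactly three links of $F$ meet $v$, and every fractional request containing $v$ uses two of them.

---

**Algorithm 1** SELECT$(T,R,g,W)$

**Step_1** Add the fillers. Set $F:=T$ and mark all nodes guarded. No request is frozen.

**Step_2** Compute an optimal vertex $x$ of LP. Freeze every request with $x_r\in\{0,1\}$ at that value. If all requests are frozen, output $z:=x$ and the current tree, and stop.

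**Step_3** If a nontrivial odd set $S$ at a guarded node $v$ has $x(\delta(S))=W$, split $v$ along $S$, add $v'$ and $(v,v')$ to $F$, mark $v'$ guarded, and goto Step_2.

**Step_4** If a link of $F$ carries no fractional request, delete it from $F$, keeping its end nodes, and goto Step_2.

**Step_5** If $F$ has a light leaf, delete the leaf and its link from $F$, mark the leaf unguarded, and goto Step_2.

**Step_6** Find a reducible node $v$. Delete from $F$ all heavy leaves adjacent to $v$ in $F$, together with their links. Mark these leaves and $v$ unguarded, and goto Step_2.

---

Deletions affect only $F$, never $T$. An *iteration* runs from one execution of Step_2 to the next. The **trace** of a request is the subgraph formed by its nodes and links that belong to $F$.

**Lemma 3.1:** The following facts hold during Algorithm 1.

1) LP is feasible and has optimal value at least $\mathcal G_W$.
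2) Every computed solution has $x(R_e)\le W+2$ for every link $e$. It also has $x(R_e)\ge W-1$, unless $e$ was deleted in Step_6.
3) Whenever Step_4 is reached, the incidence matrix $M$ of the links of $F$ (rows) and the fractional requests (columns) has linearly independent columns.
4) Whenever Step_4 is reached, the trace of each fractional request is a path with at least one link. In particular, a fractional request containing a node $v$ of $F$ uses a link of $F$ at $v$.

PROOF. Take an optimal $W$-colorable set. Using distinct fillers, extend each of its $W$ color classes so that it uses every link exactly once. Each class covers an odd set $S$ with requests that use at most two links of $S$, so it contains a member of $\delta(S)$. The incidence vector of the extended set is therefore feasible for the first LP.

After Step_3, the current $x$ remains feasible by parts 1) and 3) of Lemma 2.1. Steps 4–6 only remove constraints, and freezing preserves the feasibility of $x$. This proves Fact 1.

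A link of $F$ has load $W$. When it is deleted, it carries no fractional request, or it is light, or it is heavy. Frozen values never change. Its load therefore stays in $\{W\}$, $[W-1,W+2]$, or $[W-2,W+1]$, respectively. This proves Fact 2.

When Step_4 is reached, all odd set inequalities of LP are strict. Suppose that a nonzero vector $y$, supported on the fractional requests, satisfies $My=0$. Then $x\pm\epsilon y$ are feasible for small $\epsilon>0$, although $x$ is a vertex. This contradiction proves Fact 3.

Finally, the trace of an unfrozen request is always empty or a path, possibly a single node. This holds initially. Guarded nodes always belong to $F$, and a split adds its new node and link to $F$, so Step_3 preserves the property. Step_4 changes no such trace. Steps 5 and 6 only remove ends of traces. By Fact 3 no column of $M$ is zero, and Fact 4 follows. □

**Lemma 3.2:** Whenever Step_6 is reached, a reducible node exists.

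PROOF. Let $C$ be a component of $F$ that contains the trace of a fractional request. Suppose $C$ has $L$ links and contains the traces of $N$ fractional requests. For a node $v$ of $C$, let $d_v$ be its degree in $C$, and let $q_v$ be the number of these requests whose trace ends at $v$. Then $\sum_v d_v=2L$ and $\sum_v q_v=2N$.

Let $J$ be the set of nodes with $d_v=2$ and $q_v=0$. The two links at such a node have equal rows in $M$. The links of $C$ thus give at most $L-|J|$ distinct rows, and Fact 3 implies $N\le L-|J|$.

Define $c_v=q_v+2d_v-6$ for $v\notin J$, and $c_v=0$ for $v\in J$. In both cases $c_v\ge q_v+2d_v-6$. Moreover,

$$\sum_v c_v=2N+4L-6(L+1)+2|J|\le-6.\tag{2}$$

We claim that heavy leaves have $c_v=-1$ and all other nodes have $c_v\ge0$.

- If $d_v=1$, then $q_v$ is the number of fractional requests on the link of $v$. Steps 4 and 5 did not apply, so either $v$ is heavy and $q_v=3$, or $q_v\ge4$.
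- If $d_v=2$, then $q_v\ne1$. Otherwise the integer sums on the two links of $v$ would differ by a single fractional value. Hence $v\in J$ or $q_v\ge2$.
- If $d_v\ge3$, the claim is immediate.

By (2), $C$ has at least six heavy leaves, so every leaf of $C$ is adjacent to a non-leaf. For a non-leaf $v$, let $t_v$ be the number of heavy leaves adjacent to it. The claim and (2) give

$$\sum_{v\text{ non-leaf}}(c_v-t_v)\le-6.\tag{3}$$

Choose a non-leaf $v$ with $c_v<t_v$. Then $t_v\ge1$ and $q_v+2d_v-6<t_v$.

If $t_v=d_v$, then $v$ is the only non-leaf of $C$, and $c_v-t_v\ge d_v-6>-6$. This contradicts (3).

If $t_v=d_v-1$, then $q_v<5-d_v\le3$. A fractional request that contains $v$ and uses no heavy link at $v$ uses only one link of $F$ at $v$, so its trace ends there. There are at most $q_v\le2$ such requests, and (a) holds.

If $t_v\le d_v-2$, then $d_v\ge3$ and $q_v+d_v<4$. Hence $d_v=3$ and $q_v=0$, and (b) holds. □

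Every iteration except the last performs a split or deletes a link from $F$. By Lemma 2.1, Algorithm 1 therefore stops after fewer than $2n$ iterations.

**Theorem 3.1:** The 0–1 vector $z$ returned by Algorithm 1 has gain at least $\mathcal G_W$. In the returned tree, $z(R_e)\le W+2$ for every link $e$, and

$$z(\gamma(S))\le k(W+2)+1\tag{4}$$

for every odd set $S$ of size $2k+1$.

PROOF. The first two assertions are Facts 1 and 2. Fix an odd set $S$ of size $2k+1$ at a node $v$. By (1),

$$2z(\gamma(S))\le(2k+1)(W+2)-z(\delta(S)).$$

Since $z(\gamma(S))$ is an integer, (4) holds whenever

$$z(\delta(S))\ge W-1.\tag{5}$$

Every node starts out guarded. Consider the last iteration at whose start $v$ is guarded. For the rest of the proof, $x$, $F$, and the words fractional, light and heavy refer to the moment just after Step_2 of this iteration. In this iteration the algorithm either stops, or marks $v$ unguarded in Step_5 or Step_6. Node $v$ is never split again, so $E_v$ is already final.

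We first show that we may assume

$$x(\delta(S))\ge W.\tag{6}$$

If $S$ is nontrivial, (6) is a constraint of LP. If $S=E_v\setminus\{e\}$ is trivial, then $\delta(S)=R_e$, and (6) holds when $e$ belongs to $F$. Otherwise $e$ was deleted earlier. Both ends of a link deleted in Step_6 remain unguarded and unsplit from then on. Since $v$ is guarded, $e$ was not deleted in Step_6. Fact 2 then gives (5), and we are done.

Now assume (6). If the algorithm stops in this iteration, then $z=x$ and (5) holds.

Suppose $v$ is marked unguarded in Step_5. By Fact 4, all fractional requests containing $v$ use its light link, so their values sum to 1. Hence $z(\delta(S))\ge x(\delta(S))-1$, and (5) holds again.

It remains to treat Step_6. Here $v$ is either the reducible node or a heavy leaf, and a heavy leaf satisfies (a) by Fact 4. So $v$ satisfies (a), or it satisfies (b) and meets a heavy link.

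Let $h$ be the number of links of $S$ that belong to $F$. Under $x$, these links have load $W$, and the other links of $S$ have load at most $W+2$. By (1) and (6),

$$x(\gamma(S))\le k(W+2)+1-h.$$

Put $y=z-x$. Since $z(\gamma(S))$ is an integer, it suffices to prove either (5) or

$$y(\gamma(S))<h+1.\tag{7}$$

Note that $y_r=0$ for frozen requests, and $-1<y_r\le 1-x_r<1$ for fractional ones. On a heavy link, the numbers $1-x_r$ of the three fractional requests sum to 1. Hence $y(Q)\le1$ for every set $Q$ of requests that share a heavy link.

*Case 1: $v$ satisfies (a).* Let $h'$ be the number of heavy links in $S$. A request in $\gamma(S)$ has both of its links at $v$ in $S$. The requests of $\gamma(S)$ that use a heavy link at $v$ therefore contribute at most $h'$ to $y(\gamma(S))$.

If $\gamma(S)$ has no other fractional request, (7) follows from $h'\le h$. Otherwise it has one or two others, and they contribute less than 2. By Fact 4, each of them uses a link of $F$ at $v$. That link lies in $S$ and is not heavy, so $h'\le h-1$. Thus $y(\gamma(S))<h'+2\le h+1$.

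*Case 2: $v$ satisfies (b) and meets a heavy link.* If $h\le1$, then $\gamma(S)$ has no fractional request, and (7) holds. If $h=3$, then $\delta(S)$ has no fractional request, and (6) gives (5).

Let $h=2$. Denote the links of $F$ at $v$ by $f,f'\in S$ and $e\notin S$. The fractional requests in $\gamma(S)$ are those that use both $f$ and $f'$. If $f$ or $f'$ is heavy, then $y(\gamma(S))\le1$.

Otherwise $e$ is heavy. Each of its three fractional requests uses exactly one of $f$ and $f'$, so we may assume that at most one of them uses $f$. Then $y(R_e\cap R_f)>-1$. Also $y(R_f)=z(R_f)-W\le2$. Therefore

$$y(\gamma(S))=y(R_f)-y(R_e\cap R_f)<3=h+1.$$

This proves (7) and completes the proof. □

For the running time we use two standard results.

**Lemma 3.3 ([11, Chs. 6 and 10]):** An optimal vertex of a nonempty rational polytope, whose defining inequalities each have polynomial encoding length, can be found in polynomial time from a polynomial time separation routine. A rational submodular function, given by a polynomial time evaluation routine, can be minimized over the sets of odd cardinality in polynomial time. □

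**Theorem 3.2:** Algorithm 1 can be implemented in polynomial time.

PROOF. It solves fewer than $2n$ linear programs. Each has $m+W(n-1)\le mn$ variables, constraint coefficients 0 and 1, and integer right-hand sides at most $W$.

Both separation and the test in Step_3 reduce to minimizing $x(\delta(S))$ over the nontrivial odd sets at a node $v$, for a given $x\ge0$. Form a graph on $E_v\cup\{*\}$ in which each request $r$ containing $v$ is an edge of weight $x_r$. This edge joins the two links of $r$ at $v$, or joins its only link at $v$ to $*$. Then $S\mapsto x(\delta(S))$ is a cut function of this graph, and hence is submodular.

Enumerate all two-element sets $A\subseteq E_v$. If $v$ is a transit node, also enumerate all two-element sets $B\subseteq E_v\setminus A$; otherwise let $B=\emptyset$. The nontrivial odd sets at $v$ are exactly the sets $A\cup U$ with $U\subseteq E_v\setminus(A\cup B)$ and $|U|$ odd. Lemma 3.3 handles each choice of $A$ and $B$. Steps 4–6 need only direct inspection. □

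We turn to the wavelength assignment, which uses the following form of the Goldberg–Seymour theorem. The existence of the coloring was proved by Chen, Jing and Zang [4]. The algorithm is Theorem 1.1 of Chen, Hao, Yu and Zang [3].

**Lemma 3.4 ([3], [4]):** Let $K$ be an integer and $H$ a loopless multigraph of maximum degree at most $K-1$. Suppose that, for every $k\ge1$, any $2k+1$ vertices of $H$ span at most $kK$ edges. Then $H$ has a proper edge coloring with $K$ colors, and one can be found in polynomial time. □

Algorithm 2 works on the tree returned by Algorithm 1. A request is *selected* if $z_r=1$ and it is not a filler.

---

**Algorithm 2** ASSIGN$(T,z,W)$

**Step_1** For each node $v$, build a multigraph $H_v$ on the vertex set $E_v$. Each selected request that uses two links at $v$ is an edge joining those links. Color the edges of $H_v$ with $W+3$ colors by Lemma 3.4.

**Step_2** For each node $v$, extend this coloring to the selected requests that end at $v$, giving each in turn a color not yet used on its link at $v$. Call the result the *local coloring* at $v$.

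**Step_3** Root $T$ arbitrarily and adopt the local coloring at the root. Visit the other nodes in pre-order. At a node $v$ with parent link $e$, permute the colors of its local coloring to agree with the colors already adopted on $e$, and then adopt it.

---

**Theorem 3.3:** For every instance of $W$-OLET, Algorithms 1 and 2 compute in polynomial time a set of requests of total gain at least $\mathcal G_W$, together with a valid assignment of $W+3$ wavelengths.

PROOF. Fillers have gain 0, so the selected requests have gain at least $\mathcal G_W$. By Theorem 3.1, $H_v$ has maximum degree at most $W+2$, and any $2k+1$ of its vertices, with $k\ge1$, span at most $k(W+2)+1\le k(W+3)$ edges. So Lemma 3.4 applies with $K=W+3$.

Step_2 succeeds because each link carries at most $W+2$ selected requests.

When Step_3 reaches $v$, the selected requests containing $v$ that already have a color are exactly those using $e$. Their colors are pairwise distinct, both in the adopted coloring and in the local coloring at $v$. The required permutation therefore exists. Two selected requests that share a link receive different colors in the local coloring at either end of that link, so the final coloring is valid.

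By Lemma 2.1 the coloring is also valid in the original tree. The time bound follows from Theorem 3.2 and Lemma 3.4. □

Some strong edge coloring result is unavoidable here. On stars with unit gains, any algorithm that attains $\mathcal G_W$ with $W+c$ wavelengths approximates the chromatic index of a multigraph within an additive $c$.

## IV. The Approximation Ratio with Exactly $W$ Wavelengths

We now return to a network that has no spare wavelengths.

**Corollary 4.1:** For every instance of $W$-OLET, a $W$-colorable set of gain at least $\max\{2/3,\,W/(W+3)\}\cdot\mathcal G_W$ can be found and colored in polynomial time.

PROOF. Keep the $W$ color classes of largest gain in Theorem 3.3. This gives the ratio $W/(W+3)$, which is at least $2/3$ for $W\ge6$.

For $W\le5$, fill the wavelengths one at a time with the algorithm of [19], offering the best remaining request of each node pair. Suppose the gain collected so far is $G$. The remaining requests of some optimal color class have gain at least $(\mathcal G_W-G)/W$, so the next round collects at least this much. After $W$ rounds the ratio is at least $1-(1-1/W)^W\ge1-(4/5)^5>2/3$. □

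The vertices and edges of a multigraph can be viewed as the links and two-link requests of a star. Corollary 4.1 therefore gives the ratio $W/(W+3)$ for the maximum weight $W$-edge-colorable subgraph problem. For unrestricted edge multiplicity and every $W\ge8$, this exceeds the ratios listed in [8] for the unweighted problem.

**Corollary 4.2:** For fixed $\mathcal D$ and $\epsilon>0$, $W$-OLET on trees of maximum degree $\mathcal D$ can be approximated within $1-\epsilon$ in polynomial time, with $W$ part of the input.

PROOF. If $W\ge3/\epsilon$, use Corollary 4.1. Otherwise we solve the problem exactly by dynamic programming, as is possible for directed trees [7].

By the argument for Step_3 of Algorithm 2, a set of requests is $W$-colorable if and only if, for each node $v$, its members containing $v$ are $W$-colorable. Let a *state* of $v$ be a $W$-colorable set of requests containing $v$. A state has at most $W\mathcal D$ members, so all states can be listed in polynomial time.

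Feasible solutions correspond to choices of one state per node such that the states at the two ends of each link $e$ agree on $R_e$. Root the tree and count the gain of each request at its node nearest the root. A bottom-up pass then finds the best choice. □

We finally show that the loss in Corollary 4.1 has the right order. The proof pads the reduction of Garg *et al.* [10] with one-link requests.

**Lemma 4.1 ([1], [13]):** There is a constant $\eta\in(0,1)$ for which the following task is NP-hard. The input is a set of triples in $A\times B\times C$, where $A,B,C$ are disjoint and each element lies in at least one and at most three triples. The task is to find at least $(1-\eta)\nu$ pairwise disjoint triples, where $\nu$ is the maximum possible number. □

**Theorem 4.1:** There is a constant $\kappa>0$ such that, for every fixed $W\ge2$, approximating $W$-OLET within $1-\kappa/W$ is NP-hard, even with unit gains.

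PROOF. Take an instance of Lemma 4.1 with $p$ triples. Each triple meets at most six others, so $\nu\ge p/7$.

Build a tree whose root has one child for each element. For each triple $\tau=(a,b,c)$, give $a$ a child $\tau$, and give $\tau$ two children $\tau'$ and $\tau''$. Create three requests with end node pairs $(\tau',\tau'')$, $(\tau',b)$ and $(\tau'',c)$.

Set $\mu_e=2$ for the links that meet a node of $A$, and $\mu_e=1$ for all other links. On each link $e$, add $W-\mu_e$ one-link *padding* requests. All gains are 1. The tree has at most $6p$ links, so the number $P$ of padding requests is at most $6p(W-1)$.

Given $\nu$ disjoint triples, accept $(\tau',b)$ and $(\tau'',c)$ for each of them, and accept $(\tau',\tau'')$ for every other triple. Give the requests $(\tau'',c)$ color 2 and the others color 1. This coloring is valid and puts at most $\mu_e$ requests on each link $e$. All padding requests can therefore be colored as well, and $\mathcal G_W\ge P+p+\nu$.

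Conversely, let $Q$ be $W$-colorable, so that it puts at most $W$ requests on each link. Add the missing padding requests one at a time. Whenever this overloads a link, remove a non-padding request that uses the link. The size of the set never decreases. We end with at least $|Q|-P$ non-padding requests, of which at most $\mu_e$ use link $e$.

A triple contributes at most two of these requests, and it contributes two only if they are $(\tau',b)$ and $(\tau'',c)$. The bounds on the links at the root force the triples that contribute two to be disjoint. We thus obtain at least $|Q|-P-p$ disjoint triples.

Finally, $P+p+\nu\le6pW\le42W\nu$. Put $\kappa=\eta/42$. If $|Q|\ge(1-\kappa/W)\mathcal G_W$, then

$$|Q|-P-p\ \ge\ \nu-\frac{\kappa}{W}(P+p+\nu)\ \ge\ (1-\eta)\nu .$$

Finding such a set $Q$ is therefore NP-hard. □

## V. Conclusions

On an undirected tree with the same wavelengths on every link, the optimal traffic for $W$ wavelengths can be matched in polynomial time with $W+3$ wavelengths. The excess does not depend on the tree, the requests, or $W$. Without extra wavelengths, the best polynomial time approximation ratio for $W\ge2$ is $1-\Theta(1/W)$ unless P = NP.

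Two questions remain open. Unless P = NP, the least number of extra wavelengths that suffices in polynomial time is one, two or three, and we have not determined which. Also, our implementation relies on the ellipsoid method, and a combinatorial algorithm closer in speed to that of [19] would be valuable in practice.
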